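# Partial Gromov-Wasserstein Matching of Point Clouds in Quasi-Polynomial Time, with a Matching Lower Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Partial Gromov-Wasserstein (PGW) problems compare shapes that contain outliers or overlap only in part. They are non-convex, and the solvers in use are guaranteed to reach only stationary points. In this paper, we show that they can be solved globally, to any fixed accuracy, in quasi-polynomial time for point clouds in $\mathbb R^d$. Our algorithm gives up an $\varepsilon$ fraction of the prescribed mass and returns a plan whose $L^p$ distortion is within a factor $1+\varepsilon$ of the optimum. This holds for all $p\in[1,\infty]$, with no assumption on the shapes, the weights or the outliers. For probability measures, it yields the PGW cost with penalty $\lambda$ up to an error $\varepsilon\lambda$, however small $\lambda$ is. For fixed $d$ and $\varepsilon$, the running time on $n$ points is $\exp((\log n)^{O(\min\{p,d\})})$. We then prove that, for unsquared distances, an exponent of order $\min\{p,d\}$ is necessary under the Exponential Time Hypothesis. The same bounds hold for Gromov's box distance.

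## 1 Introduction

Optimal transport compares two measures of equal mass on a common space. Partial optimal transport [1, 2] removes the requirement of equal mass by allowing some mass to stay unmatched. The Gromov-Wasserstein (GW) distance [3] removes the need for a common space by comparing pairwise distances. Shape matching with clutter or occlusion needs both extensions.

Several formulations combine them. Chapel et al. [4] prescribe the transported mass, which gives the mass-constrained partial GW (MPGW) problem. Séjourné et al. [5] penalize the marginals by divergences. Bai et al. [6] charge a price $\lambda$ for unmatched pairs and prove that the resulting Partial Gromov-Wasserstein (PGW) problem defines a metric. Further metric properties and statistical robustness of partial GW are studied in [7, 8].

These results concern global minimizers, while the Frank-Wolfe solvers of [4, 6] are local methods, as Bai et al. point out. Computing GW between general finite metric spaces is NP-hard [9, 10]. For low-dimensional point clouds, Ryner et al. [11] give a convergent global method for the balanced problem with squared distances and quadratic loss, and Soubrier et al. [12] treat balanced multilinear costs. Both rely on a low-dimensional form of the objective, which is unavailable for the Euclidean distance itself.

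One can also use additive schemes for dense quadratic assignment [13], or quantization [14]. Their errors scale with the largest entry of the cost tensor or with the size of the quantization cells. However, PGW between probability measures always lies in $[0,2\lambda]$, and it differs from GW only when $2\lambda$ is below that largest entry. When $\lambda$ is small compared with the size of the shapes, such errors exceed the whole range of the quantity being computed. Searching over rigid motions does not solve the problem either: bending a flat shape by a height $h$ changes its distances only to order $h^2$.

This paper gives a global guarantee at the scale of $\lambda$ and studies the time that such a guarantee requires. To our knowledge, no subexponential algorithm with this guarantee was known, even for Euclidean distances and quadratic loss in $\mathbb R^3$.

**Contributions.**

- **A global solver.** We give a deterministic quasi-polynomial approximation scheme for MPGW and PGW, for all exponents (Theorem 3.1 and Corollary 3.2). For finite $p$, it remains quasi-polynomial in polylogarithmic dimension. The main step is a separator lemma for transportation plans: a plan either has distortion comparable to its own size, or can be split in both clouds at once after discarding very little mass.
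- **A matching lower bound.** Under the Exponential Time Hypothesis, quasi-polynomial time is necessary already in fixed dimension, and the exponent of $\log n$ has the right order (Theorem 3.3). The reduction repeats one hard instance at many scales, so that discarding mass cannot break most of the copies.

Several tools come from earlier work. Discarding weight along separators and enumerating the separators by dynamic programming follows Adamaszek and Wiese [15], and ring separators appear in [16]. Guessing the linearization of a quadratic objective is due to [13]. Our sketches use sensitivity sampling [17], well-conditioned bases [18] and grouping by direction [19]. Encoding a parity system as a comparison with its homogeneous version goes back to [20, 21].

## 2 Background

### 2.1 The Partial Gromov-Wasserstein Problems

Let $\mu,\nu$ be non-negative measures on finite sets $X,Y\subset\mathbb R^d$, with rational weights and coordinates. Clouds of different dimensions are padded with zeros. Let $Z=X\times Y$, $N=|Z|$ and $m_0=\min\{|\mu|,|\nu|\}$. The set $\Gamma_\le(\mu,\nu)$ consists of the measures $\gamma\ge0$ on $Z$ whose marginals are at most $\mu$ and $\nu$.

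Fix $q\in[1,\infty)$ and $p\in[1,\infty]$, rational when finite. For $z=(x,y)$ and $z'=(x',y')$, define
$$k(z,z')=\big|\,|x-x'|^q-|y-y'|^q\big|,\qquad \operatorname{dis}_p(\gamma)=\|k\|_{L^p(\gamma\otimes\gamma)}.$$
For $0<\rho\le m_0$, the MPGW problem is
$$MPGW_\rho=\min\{\operatorname{dis}_p(\gamma):\gamma\in\Gamma_\le(\mu,\nu),\ |\gamma|=\rho\}.$$
For $p<\infty$ and $\lambda>0$, we take as the definition of PGW the formulation addressed by the solvers of [6]:
$$PGW_\lambda=\min_{\gamma\in\Gamma_\le(\mu,\nu)}C_\lambda(\gamma),\qquad C_\lambda(\gamma)=\operatorname{dis}_p(\gamma)^p+\lambda(|\mu|^2+|\nu|^2-2|\gamma|^2).$$

### 2.2 The Exponential Time Hypothesis

The Exponential Time Hypothesis (ETH) is equivalent to the statement that 3SAT formulas with $s$ clauses cannot be decided in time $2^{o(s)}$ [22]. We use it through the following known reduction.

**Proposition 2.1** ([23, 24]). *There are absolute constants $c_0>0$ and $B_0$ with the following property. For each fixed $\zeta>0$, a 3SAT formula with $s$ clauses can be converted in polynomial time into $K=s^{1+o(1)}$ linear equations over $\mathbb F_2$. Each equation has one to three variables, and each variable occurs in at most $B_0$ equations. If the formula is satisfiable, some assignment violates at most $\zeta K$ equations. Otherwise, every assignment violates at least $c_0K$.*

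This is the almost-linear reduction to 3LIN of Moshkovitz and Raz [23], followed by the standard replacement of each variable by an expander of equalities [24].

## 3 The Complexity of the Partial Gromov-Wasserstein Problem

Our first result is a global approximation scheme.

**Theorem 3.1.** *There is a deterministic algorithm that, given $\mu,\nu,\rho$ and $\varepsilon\in(0,1/2]$, returns $\gamma\in\Gamma_\le(\mu,\nu)$ with*
$$|\gamma|\ge(1-\varepsilon)\rho,\qquad \operatorname{dis}_p(\gamma)\le(1+\varepsilon)MPGW_\rho.$$
*Its running time is a polynomial in the input length times*
$$\mathcal T=\exp\big(\Lambda^{C\min\{p,d\}}\big),\qquad \Lambda=\frac{d\log(2N)}{\varepsilon},$$
*where $C$ depends only on $q$.*

**Corollary 3.2.** *Let $p<\infty$. In the time of Theorem 3.1, with $\varepsilon/p$ in place of $\varepsilon$, one can find $\gamma\in\Gamma_\le(\mu,\nu)$ with*
$$C_\lambda(\gamma)\le PGW_\lambda+\varepsilon\lambda m_0^2.$$
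*If some optimal plan leaves at least a fraction $\tau$ of the heavier measure unmatched, then $C_\lambda(\gamma)\le(1+\varepsilon/\tau)PGW_\lambda$.*

In particular, the guarantee is multiplicative whenever the two masses differ by a fixed percentage, as in the outlier experiments of [6]. The algorithm is described in Section 4, and both statements are proved in Appendix D.

Next, we state the lower bound. Let $n_{\rm in}$ denote the input length.

**Theorem 3.3.** *Let $q<2$, and set*
$$\beta=p(2-q),\qquad\theta=\min\{\beta,d-4\},\qquad\alpha_*=\frac{\theta-2}{2-\theta/\beta}.$$
*Fix $1\le\alpha<\alpha_*$ and $\varepsilon_0\in(0,1/2)$. Under ETH, no algorithm running in time $\exp(O(\log^\alpha n_{\rm in}))$ can distinguish the following cases, given probability measures $\mu,\nu$ on $\mathbb R^d$ and $\delta>0$:*

1. *some $\gamma\in\Gamma_\le(\mu,\nu)$ has $|\gamma|\ge1-\varepsilon_0$ and $\operatorname{dis}_p(\gamma)\le\delta$;*
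2. *every $\gamma\in\Gamma_\le(\mu,\nu)$ with $|\gamma|\ge\varepsilon_0$ has $\operatorname{dis}_p(\gamma)>\delta/\varepsilon_0$.*

*For $p<\infty$, the same holds for distinguishing $PGW_\lambda\le5\varepsilon_0\lambda$ from $PGW_\lambda\ge\lambda$.*

The proof is given in Appendix E. Polynomial time is thus excluded whenever $p(2-q)>3$ and $d\ge9$. Moreover, $\alpha_*\ge(\theta-2)/2$ when $\theta>2$. Hence, for fixed $q<2$ and sufficiently large $\min\{p,d\}$, approximating PGW between probability measures within a small constant times $\lambda$ has complexity
$$\exp\big((\log n_{\rm in})^{\Theta(\min\{p,d\})}\big).$$

**Remark 3.4.** For $q=1$ and probability measures, Gromov's box distance is $\square=\min_\gamma\max\{1-|\gamma|,\operatorname{dis}_\infty(\gamma)\}\le1$; see [25], which also gives its relation to the Gromov-Prokhorov distance. Applying Theorem 3.1 with $\rho=\varepsilon,2\varepsilon,\dots$ estimates $\square$ within $O(\varepsilon)$. After rescaling so that $\delta=\varepsilon_0$, Theorem 3.3 gives the lower bound for distinguishing $\square\le\varepsilon_0$ from $\square\ge1-\varepsilon_0$.

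**Remark 3.5.** Some restriction on the dimension is needed for every $p$ and $q$. Given a graph on $n$ vertices, choose vectors $x_v,y_v\in\{0,1\}^{n^2}$, each with $n$ ones and unit mass. Let the $y_v$ have disjoint supports. Let the supports of $x_v,x_w$ be disjoint if $vw$ is an edge, and share one coordinate otherwise. The largest mass of a plan with zero distortion is then the clique number, which is NP-hard to approximate within any constant.

## 4 Global Computation of the Partial GW Distance

We describe the algorithm for $p<\infty$; the case $p=\infty$ is reduced to this one in Appendix D. Write $M=k^p$ and
$$(M\circ\gamma)(z)=\sum_{z'}M(z,z')\gamma(z'),\qquad U_\gamma=(M\circ\gamma)^{1/p}.$$
Then $\operatorname{dis}_p(\gamma)=\|U_\gamma\|_{L^p(\gamma)}$, and an upper bound on $U_\gamma(z)$ is a linear constraint on $\gamma$.

Rescale the masses so that $\rho=1$, and assume that $1/\varepsilon\ge10$ is an integer. Set
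$$R=2d+2,\quad u=\frac\varepsilon N,\quad\chi=\frac{\varepsilon}{R^2},\quad L=\Big\lceil\frac{\log(1/u)}{\chi}\Big\rceil+1,\quad\eta=\frac\varepsilon L,\quad\omega=\frac{\eta}{24R},\quad A=\frac1{\chi\eta\omega^q}.$$
The numbers $R,L,1/\eta,1/\omega,A$ are all at most $\Lambda^{C}$.

Equip $\mathbb R^{2d}$ with the norm $\|(x,y)\|=\sqrt{(|x|^2+|y|^2)/2}$, which lies between $|x|$ and $|y|$. A *ball* is a closed ball of $Z$ whose center is in $Z$ and whose radius is a distance between points of $Z$. A *grid measure* is a measure on $Z$ of mass at most $1$ whose entries are multiples of $u$.

### Step 1. Splitting a plan

For $z_0=(x_0,y_0)\in Z$ and $r>0$, the associated *cut* has two *sides*:
$$I=\{z\in Z:\ |x-x_0|\le r,\ |y-y_0|\le r\},$$
$$O=\{z\in Z:\ |x-x_0|\ge(1+\omega)r,\ |y-y_0|\ge(1+\omega)r\}.$$
There are at most $CN^2$ distinct pairs $(I,O)$, and we fix one choice of $(z_0,r)$ for each. The two sides have disjoint projections on $X$ and on $Y$. Therefore, a partial plan on $I$ plus a partial plan on $O$ is again a partial plan.

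Call $\gamma$ *terminal* if some ball $B$, of radius $s$, satisfies
$$\gamma(B)\ge(1-\varepsilon)|\gamma|,\qquad s^q|\gamma|^{2/p}\le A\operatorname{dis}_p(\gamma).\tag{1}$$
The zero measure is terminal. For a terminal plan, an additive error much smaller than $s^q/A$ is also a small relative error. Every other plan can be split.

**Lemma 4.1.** *If $\gamma$ is not terminal, some cut satisfies*
$$\gamma(I),\gamma(O)\le(1-\chi)|\gamma|,\qquad\gamma(I)+\gamma(O)\ge(1-2\eta)|\gamma|.$$

The proof is given in Appendix B.

### Step 2. Summarizing the interactions

The kernel $k$ need not have low rank, but across a cut it is comparable to the absolute value of a matrix of rank at most $R$. This leads to the following lemma, proved in Appendix C. We write $\bar S$ for the side opposite to $S$.

**Lemma 4.2.** *The following families have size at most $\mathcal T$ and can be listed within the time bound of Theorem 3.1.*

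*(a) For each side $S$ of a cut, a family $\mathcal F(S)$ such that every grid measure $\gamma$ on $S$ has an* envelope *$f\in\mathcal F(S)$:*
$$U_\gamma\le f\le(1+\eta)U_\gamma\quad\text{on }\bar S.$$

*(b) For each ball $B$ of radius $s$, a family $\mathcal G(B)$ such that every grid measure $\gamma$ on $B$ has $g\in\mathcal G(B)$ with*
$$U_\gamma\le g\le U_\gamma+2\varepsilon s^q|\gamma|^{1/p}/A\quad\text{on }B.$$

### Step 3. Dynamic programming

An *address* is a sequence $w=(S_1,\dots,S_l)$ of sides of cuts, with $0\le l\le L$. Its region is $Z_w=Z\cap S_1\cap\dots\cap S_l$. A *state* consists of an address, functions $f_i\in\mathcal F(S_i)$, and a multiple $m\in[0,1]$ of $u$. A plan $\pi\in\Gamma_\le(\mu,\nu)$ *fits* this state if
$$\operatorname{supp}\pi\subseteq Z_w,\qquad|\pi|=m,\qquad U_\pi\le(1+\eta)^{L-l}f_i\ \text{ on }\bar S_i\quad(1\le i\le l).\tag{2}$$

**Algorithm 1.** Process the addresses $w$ in order of decreasing length.

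1. For every state with address $w$, every ball $B$ and every $g\in\mathcal G(B)$, solve the linear program
$$\min\Big\{\sum_{z\in B}g(z)^p\pi(z):\ \pi\text{ fits the state},\ \operatorname{supp}\pi\subseteq B,\ U_\pi\le g\text{ on }B\Big\}.\tag{3}$$
If it is feasible, add a minimizer to the candidates for $w$.
2. If $l<L$, then for every cut $(I,O)$, add to the candidates all sums of a plan stored at $(w,I)$ and a plan stored at $(w,O)$.
3. For every state with address $w$, store a fitting candidate of least distortion, if there is one.

Return a plan of least distortion among those stored at the empty address with mass at least $1-4\varepsilon$.

## 5 Summary

We have shown that partial GW problems between Euclidean point clouds admit global approximation schemes in quasi-polynomial time. For each fixed $q<2$, the exponent of $\log n$ has the optimal order under ETH.

The algorithm is a complexity result and is too slow to replace Frank-Wolfe in practice. Its PGW guarantee is additive when almost all mass is matched. The lower bound does not cover $p(2-q)\le3$ or clouds in $\mathbb R^3$, and we do not determine the optimal running time in those cases.

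## References

[1] L. Caffarelli and R. McCann. Free boundaries in optimal transport and Monge-Ampère obstacle problems. *Ann. of Math.*, 2010.

[2] A. Figalli. The optimal partial transport problem. *Arch. Ration. Mech. Anal.*, 2010.

[3] F. Mémoli. Gromov-Wasserstein distances and the metric approach to object matching. *Found. Comput. Math.*, 2011.

[4] L. Chapel, M. Alaya, and G. Gasso. Partial optimal transport with applications on positive-unlabeled learning. *NeurIPS*, 2020.

[5] T. Séjourné, F.-X. Vialard, and G. Peyré. The unbalanced Gromov Wasserstein distance: conic formulation and relaxation. *NeurIPS*, 2021.

[6] Y. Bai, R. Diaz Martin, A. Kothapalli, H. Du, X. Liu, and S. Kolouri. Partial Gromov-Wasserstein metric. arXiv:2402.03664.

[7] J. Chhoa, M. Ivanitskiy, F. Jiang, S. Li, D. McBride, T. Needham, and K. O'Hare. Metric properties of partial and robust Gromov-Wasserstein distances. arXiv:2411.02198.

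[8] X. Gong, S. Nietert, and Z. Goldfeld. Robust alignment via partial Gromov-Wasserstein distances. arXiv:2506.21507.

[9] J. Breitung, T. Gervens, and J. Pörzgen. Graph distortion distances, Gromov-Hausdorff and the hardness of Gromov-Wasserstein. arXiv:2610.16926.

[10] Y. S. Soh. A note on the NP-hardness on quadratic optimization over doubly stochastic matrices and the Gromov-Wasserstein problem. arXiv:2611.00479.

[11] M. Ryner, J. Kronqvist, and J. Karlsson. Globally solving the Gromov-Wasserstein problem for point clouds in low dimensional Euclidean spaces. arXiv:2307.09057.

[12] C. Soubrier, G. Woollard, A. Warren, and K. Dao Duc. Beyond Procrustes distances: a multilinear Gromov-Wasserstein distance capturing chirality. arXiv:2608.27774.

[13] S. Arora, A. Frieze, and H. Kaplan. A new rounding procedure for the assignment problem with applications to dense graph arrangement problems. *Math. Program.*, 2002.

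[14] S. Chowdhury, D. Miller, and T. Needham. Quantized Gromov-Wasserstein. arXiv:2104.02013.

[15] A. Adamaszek and A. Wiese. Approximation schemes for maximum weight independent set of rectangles. *FOCS*, 2013.

[16] P. Indyk and R. Motwani. Approximate nearest neighbors: towards removing the curse of dimensionality. *STOC*, 1998.

[17] M. Langberg and L. Schulman. Universal ε-approximators for integrals. *SODA*, 2010.

[18] A. Dasgupta, P. Drineas, B. Harb, R. Kumar, and M. Mahoney. Sampling algorithms and coresets for $\ell_p$ regression. *SIAM J. Comput.*, 2009.

[19] P. Agarwal, S. Har-Peled, and K. Varadarajan. Approximating extent measures of points. *J. ACM*, 2004.

[20] J.-Y. Cai, M. Fürer, and N. Immerman. An optimal lower bound on the number of variables for graph identification. *Combinatorica*, 1992.

[21] R. O'Donnell, J. Wright, C. Wu, and Y. Zhou. Hardness of robust graph isomorphism, Lasserre gaps, and asymmetry of random graphs. *SODA*, 2014.

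[22] R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? *J. Comput. Syst. Sci.*, 2001.

[23] D. Moshkovitz and R. Raz. Two-query PCP with subconstant error. *J. ACM*, 2010.

[24] C. Papadimitriou and M. Yannakakis. Optimization, approximation, and complexity classes. *J. Comput. Syst. Sci.*, 1991.

[25] S. Janson. On the Gromov-Prohorov distance. arXiv:2005.13505.

## Appendix A. Notation

- $C,c$: positive constants that may change from line to line. They depend only on $q$ in Section 4 and Appendices B–D, and on the fixed parameters of Theorem 3.3 in Appendix E.
- $a\asymp b$: $cb\le a\le Cb$.
- $\langle f,\gamma\rangle=\sum_zf(z)\gamma(z)$.
- $1/p=1/\beta=0$ when $p=\infty$.

## Appendix B. Proof of Lemma 4.1

Both the hypothesis and the conclusion are invariant under scaling $\gamma$. We may therefore assume $|\gamma|=1$. Put $\delta=\operatorname{dis}_p(\gamma)$ and $\vartheta=1/(8R)$.

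For $z_0\in Z$, let $s(z_0)$ be the smallest radius of a ball about $z_0$ with mass at least $1-\chi$. Since $\chi\le\varepsilon$ and $\gamma$ is not terminal,
$$s(z_0)^q>A\delta.\tag{4}$$
Call $z_0$ *good* if $\langle k(z_0,\cdot),\gamma\rangle\le\delta/\chi$. By Jensen's and Markov's inequalities, the good points have mass at least $1-\chi$.

We claim that some good $z_0$ satisfies
$$\gamma\{z:\|z-z_0\|\le(1-\vartheta)s(z_0)\}\ge\chi.\tag{5}$$
Suppose not, and draw $z_1,\dots,z_R$ independently from $\gamma$. With probability at least $1-2R^2\chi>0$, all of them are good and
$$(1-\vartheta)s(z_i)<\|z_i-z_j\|\le s(z_i)\qquad\text{for all }i\ne j.$$
Two of these distances with a common endpoint have ratio at least $1-\vartheta$, so any two have ratio at least $(1-\vartheta)^2$. After rescaling, all squared distances lie in $[1-4\vartheta,1]$.

Any $R=2d+2$ points of $\mathbb R^{2d}$ are affinely dependent. Choose coefficients with $\sum c_i=0$, $\sum c_iz_i=0$ and $\sum c_i^2=1$. Then
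$$0=\sum_{i\ne j}c_ic_j\|z_i-z_j\|^2\le\sum_{i\ne j}c_ic_j+4\vartheta\Big(\sum_i|c_i|\Big)^2\le-1+4\vartheta R=-\tfrac12.$$
This contradiction proves (5).

Fix such a $z_0$ and let $s=s(z_0)$. The interval $((1-\vartheta)s,s)$ contains $1/\eta$ disjoint open intervals of length $\eta\vartheta s=3\omega s$. For one of them, say $(a,a+3\omega s)$, the points $z$ with $\|z-z_0\|$ in that interval have mass at most $\eta$. Take the cut with center $z_0$ and radius $r=a+\omega s$.

Let $\Delta(z)=\big||x-x_0|-|y-y_0|\big|$. Since $q\ge1$, we have $\Delta(z)^q\le k(z_0,z)$. By goodness and (4),
$$\gamma\{\Delta>\omega s\}\le\frac{\delta}{\chi\omega^qs^q}\le\eta.$$
Consider a point with $\Delta(z)\le\omega s$. If $\|z-z_0\|\le a$, then $z\in I$. If $\|z-z_0\|\ge a+3\omega s$, then both $|x-x_0|$ and $|y-y_0|$ are at least $r+\omega s\ge(1+\omega)r$, so $z\in O$. Hence $\gamma(I)+\gamma(O)\ge1-2\eta$.

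Finally, $I$ lies within distance $r<s$ of $z_0$, so $\gamma(I)\le1-\chi$. The side $O$ is disjoint from the set in (5), so $\gamma(O)\le1-\chi$. ∎

## Appendix C. Proof of Lemma 4.2

### C.1 Auxiliary Facts

Let $t=\lceil\Lambda^{C\min\{p,d\}}\rceil$, with $C$ large. A *sketch* is a measure on at most $t$ points of $Z$ whose weights are multiples of $u/t^2$ and at most $3N$. There are $\exp(O(t\log(Nt/\varepsilon)))$ sketches. Weights in $[u/t,2N]$ can be rounded to this form with relative error at most $1/t\le\eta/20$.

For (a), we find a sketch $\sigma$ with
$$|U_\sigma-U_\gamma|\le\tfrac\eta4U_\gamma\tag{6}$$
and take $f=U_\sigma/(1-\eta/4)$. For (b), we put $\tau=\varepsilon s^q/A$, find a sketch with
$$|\sigma|=|\gamma|,\qquad|U_\sigma-U_\gamma|\le\tau|\gamma|^{1/p}\quad\text{on }B,\tag{7}$$
and take $g=U_\sigma+\tau|\sigma|^{1/p}$. The families are obtained by listing all sketches, so only existence has to be shown. The cases $\gamma=0$ and $s=0$ are trivial.

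**Factorization.** The matrix $P(z,z')=|x-x'|^2-|y-y'|^2$ has rank at most $R$. For $z\ne z'$,
$$k(z,z')=|P(z,z')|\,\phi(|x-x'|,|y-y'|),$$
where
$$\phi(a,b)=\frac{a^q-b^q}{a^2-b^2}=\frac q{a+b}\int_0^1(b+v(a-b))^{q-1}\,dv.$$
On $[0,\infty)^2\setminus\{0\}$, the function $\phi$ is positive and homogeneous of degree $q-2$. It is also locally Lipschitz, by the quotient formula off the diagonal and the integral formula near it. Consequently $\phi(a,b)\asymp(a+b)^{q-2}$. Moreover, changing $a,b$ by at most $\eta'(a+b)$, with $\eta'$ small, changes $\phi$ by a relative amount at most $C\eta'$.

**Auerbach basis.** Let $W$ be a matrix of rank at most $R$, and let $\gamma$ be a measure on its columns. View its row space as a subspace of $L^p(\gamma)$. If this subspace is zero, the zero sketch will do below. Otherwise, choose a basis of unit vectors $\psi_i$ that maximizes the absolute determinant. By Cramer's rule, every $\psi=\sum c_i\psi_i$ has $|c_i|\le\|\psi\|_{L^p(\gamma)}$. With $\Psi=\sum_i|\psi_i|$, we get
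$$|\psi|\le\|\psi\|_{L^p(\gamma)}\Psi\ \text{ on }\operatorname{supp}\gamma,\qquad\|\Psi\|_{L^p(\gamma)}\le R.\tag{8}$$

### C.2 The Case $p\le d$: Sampling

**(a)** For $z\in I$ and $z'\in O$,
$$\frac{\omega}{1+\omega}\|z'-z_0\|\le\|z-z'\|\le2\|z'-z_0\|.$$
Thus $\kappa^{-1}|W|\le k\le\kappa|W|$ on $I\times O$, where $W(z,z')=P(z,z')\|z'-z_0\|^{q-2}$ has rank at most $R$ and $\kappa\le\Lambda^C$. Transposing if necessary, let $S$ index the columns. By (8),
$$k(z,z')\le\kappa^2\Psi(z')U_\gamma(z)\qquad(z\in\bar S,\ z'\in\operatorname{supp}\gamma).$$
Draw $t$ independent points of $\operatorname{supp}\gamma$ from the distribution
$$\Pr(z')=\frac{\gamma(z')\Psi(z')^p}{2\|\Psi\|^p_{L^p(\gamma)}}+\frac1{2|\operatorname{supp}\gamma|},$$
and give each draw the weight $\gamma(z')/(t\Pr(z'))$.

For fixed $z$, the random variable $M(z,z')\gamma(z')/\Pr(z')$ has mean $U_\gamma(z)^p$ and is at most $2(\kappa^2R)^pU_\gamma(z)^p$. We have $t\ge C(\kappa^2R)^{2p}\eta^{-2}\log(4N)$. By Hoeffding's inequality and a union bound, some outcome approximates $U_\gamma(z)^p$ with relative error at most $\eta/20$ for all $z\in\bar S$. Its nonzero weights lie in $[u/t,2N]$, and rounding them gives (6).

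**(b)** Draw $t$ independent points from $\gamma/|\gamma|$ and give each the weight $|\gamma|/t$. The result $\sigma$ is a sketch. On $B\times B$ we have $M\le(3s)^{pq}$, and $t\ge(3^qA/\varepsilon)^{2p}\log(4N)$. Hoeffding's inequality gives an outcome with $|M\circ\sigma-M\circ\gamma|\le\tau^p|\gamma|$ on $B$. Taking $p$-th roots gives (7).

### C.3 The Case $p>d$: Grouping

First consider a matrix $W$ of rank at most $R$ and a grid measure $\gamma$ on its columns. Ignore the columns where $\Psi=0$. The vectors $(\psi_i(z')/\Psi(z'))_i$ lie on the unit $\ell^1$ sphere. Divide the support of $\gamma$ into at most $(CR/\eta)^R$ groups, within each of which these vectors have $\ell^1$ diameter at most $\eta/(20R)$.

In each group $J$, choose a point $z_J$ maximizing $\Psi$, and set
$$\sigma(z_J)=\sum_{z'\in J}\gamma(z')\,\frac{\Psi(z')^p}{\Psi(z_J)^p}\in[u,1].$$
For $\psi$ in the row space and $z'\in J$,
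$$\Big|\psi(z')-\frac{\Psi(z')}{\Psi(z_J)}\psi(z_J)\Big|\le\frac{\eta}{20R}\Psi(z')\|\psi\|_{L^p(\gamma)}.$$
Minkowski's inequality and (8) give
$$\big|\|\psi\|_{L^p(\sigma)}-\|\psi\|_{L^p(\gamma)}\big|\le\tfrac\eta{20}\|\psi\|_{L^p(\gamma)}.\tag{9}$$

**(a)** Using a greedy net, partition $I$ into at most $(C/(\eta\omega))^{2d}$ cells of diameter at most $c\eta\omega r$. Fix a point $(x_Q,y_Q)$ in each cell $Q$. On $Q\times O$, the kernel $k$ agrees up to relative error $\eta/20$ with the absolute value of
$$W_Q(z,z')=P(z,z')\,\phi(|x_Q-x'|,|y_Q-y'|),$$
a matrix of rank at most $R$.

If $S=I$, apply (9) to the transpose of each $W_Q$ and to $\gamma|_Q$, add the resulting measures, and round. This gives a sketch satisfying (6) on $O$.

If $S=O$, apply (9) to each $W_Q$ and to $\gamma$, and round. This gives one sketch per cell, satisfying (6) on that cell. In this case we define $f$ cell by cell and list all choices of one sketch per cell. Their number is still at most $\mathcal T$.

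**(b)** For $z\in B$, the function $k(z,\cdot)$ is $Cs^{q-1}$-Lipschitz on $B$. Move each atom of $\gamma$ to a nearest point of a $(c\varepsilon s/A)$-net of $B$ with at most $(CA/\varepsilon)^{2d}$ points. The result is a sketch, and Minkowski's inequality gives (7). ∎

## Appendix D. Proofs of Theorem 3.1 and Corollary 3.2

### D.1 Decomposition of an Optimal Plan

Let $p<\infty$. Round the entries of an optimal plan for $MPGW_1$ down to multiples of $u$. The resulting grid measure $\gamma$ satisfies $|\gamma|\ge1-\varepsilon$ and $\operatorname{dis}_p(\gamma)\le MPGW_1$.

Write $\gamma_w=\gamma|_{Z_w}$, and build a binary tree starting from the empty address. If $\gamma_w$ is terminal, $w$ is a leaf. Otherwise, its children are $(w,I)$ and $(w,O)$, for a cut given by Lemma 4.1. At depth $L$ the mass is at most $(1-\chi)^L<u$, and hence zero. So the tree has depth at most $L$.

At a leaf, let $\gamma'_w$ be the restriction of $\gamma_w$ to a ball satisfying (1). At any other node, let $\gamma'_w$ be the sum of these restrictions over the leaves below it. Each level of cuts loses mass at most $2\eta$, and the leaves together lose at most $\varepsilon$. Therefore,
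$$|\gamma'_\emptyset|\ge1-\varepsilon-2\eta L-\varepsilon=1-4\varepsilon.$$

### D.2 Correctness

Associate with each node $w$ the state given by the mass $m=|\gamma'_w|$ and by envelopes $f_i\in\mathcal F(S_i)$ of $\gamma'_w$. Put $Q=(1+2\varepsilon)(1+\eta)^{2L}$. We prove, from the leaves upward, that this state stores a plan $\pi_w$ with
$$\operatorname{dis}_p(\pi_w)\le Q\operatorname{dis}_p(\gamma_w).\tag{10}$$
It suffices to exhibit a fitting candidate with this bound.

*Leaves.* Take the ball $B$ used to define $\gamma'_w$, and the function $g$ given by Lemma 4.2(b) for $\gamma'_w$. Then $\gamma'_w$ is feasible in (3). A minimizer $\pi$ satisfies
$$\operatorname{dis}_p(\pi)\le\|g\|_{L^p(\pi)}\le\|g\|_{L^p(\gamma'_w)}\le\operatorname{dis}_p(\gamma'_w)+\frac{2\varepsilon s^qm^{2/p}}A\le(1+2\varepsilon)\operatorname{dis}_p(\gamma_w),$$
where the last step uses (1).

*Internal nodes.* Let $w$ have length $l$, and index its children by $1,2$. By (2) and Lemma 4.2(a), their stored plans satisfy
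$$U_{\pi_j}\le(1+\eta)^{L-l}U_{\gamma'_j}\qquad(j=1,2)\tag{11}$$
on $\bar S_1,\dots,\bar S_l$ and on the opposite side of the new cut. Since $U_\pi^p$ is additive in $\pi$, the candidate $\pi_1+\pi_2$ fits the state of $w$.

Using (11) twice, together with the symmetry of $M$, we get
$$\langle M\circ\pi_1,\pi_2\rangle\le(1+\eta)^{Lp}\langle M\circ\gamma'_1,\pi_2\rangle=(1+\eta)^{Lp}\langle M\circ\pi_2,\gamma'_1\rangle\le Q^p\langle M\circ\gamma'_2,\gamma'_1\rangle.$$
Now $\gamma'_j\le\gamma_j$ and $\gamma_1+\gamma_2\le\gamma_w$. With the induction hypothesis,
$$\operatorname{dis}_p(\pi_1+\pi_2)^p\le Q^p\big(\operatorname{dis}_p(\gamma_1)^p+\operatorname{dis}_p(\gamma_2)^p+2\langle M\circ\gamma_2,\gamma_1\rangle\big)\le Q^p\operatorname{dis}_p(\gamma_w)^p.$$
This proves (10).

At the root, we obtain mass at least $1-4\varepsilon$ and distortion at most $(1+2\varepsilon)e^{2\varepsilon}MPGW_1$. Dividing $\varepsilon$ by a constant gives the stated guarantee.

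### D.3 Running Time and the Case $p=\infty$

There are at most $(CN^2)^{L+1}$ addresses, each with at most $\mathcal T^L(1+1/u)$ states. Since $L\le\Lambda^C$, the total number of states, linear programs and candidates is at most $\mathcal T$, after enlarging $C$.

Irrational coefficients are handled by rounding. Whether an entry of $M$ vanishes is decided exactly from squared distances. Its nonzero entries, and the functions $f^p$ and $g^p$, can be computed to relative precision $\eta$ in time polynomial in $p$, $t$ and the input length. Round $M$ down and the upper bounds up, which preserves the feasibility of $\gamma'_w$, and replace $(1+\eta)^{L-l}$ in (2) by $(1+\eta)^{3(L-l)}$. The argument above then loses a further factor $(1+\eta)^{O(L)}=1+O(\varepsilon)$.

For $p=\infty$, run the algorithm with exponent $p'=\lceil2\varepsilon^{-1}\log(1/u)\rceil$. The constants above do not depend on the exponent, and $\min\{p',d\}\le d$, so the time bound holds. For plans of mass $1$ we have $\operatorname{dis}_{p'}\le\operatorname{dis}_\infty$. Delete the entries of the output that are smaller than $u$, losing mass at most $\varepsilon$. The remaining plan $\pi$ satisfies
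$$\operatorname{dis}_\infty(\pi)\le u^{-2/p'}\operatorname{dis}_{p'}(\pi)\le e^\varepsilon\operatorname{dis}_{p'}(\pi).$$
This completes the proof of Theorem 3.1. ∎

### D.4 Proof of Corollary 3.2

Put $\varepsilon'=\varepsilon/(12p)$. Apply Theorem 3.1 with accuracy $\varepsilon'$ to every positive multiple $\rho\le m_0$ of $\varepsilon'm_0$, and use the zero plan for $\rho=0$. Return the plan with the least value of $C_\lambda$.

Let $\gamma^*$ be optimal for PGW. Comparison with the zero plan gives $\operatorname{dis}_p(\gamma^*)^p\le2\lambda m_0^2$. For the largest tested $\rho\le|\gamma^*|$, scaling $\gamma^*$ down shows that the output satisfies
$$\operatorname{dis}_p(\gamma)\le(1+\varepsilon')\operatorname{dis}_p(\gamma^*),\qquad|\gamma|\ge|\gamma^*|-2\varepsilon'm_0.$$
Hence
$$C_\lambda(\gamma)-C_\lambda(\gamma^*)\le2\lambda m_0^2\big((1+\varepsilon')^p-1\big)+8\varepsilon'\lambda m_0^2\le\varepsilon\lambda m_0^2.$$
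If $|\gamma^*|\le(1-\tau)\max\{|\mu|,|\nu|\}$, the penalty alone gives $PGW_\lambda\ge\tau\lambda m_0^2$. This proves the second statement. ∎

## Appendix E. Proof of Theorem 3.3: The Lower Bound

The auxiliary notation of Section 4 is not used here. Choose a rational $\alpha'\in(\alpha,\alpha_*)$. Start from a system of $K$ equations given by Proposition 2.1, with $K$ large and with the constant $\zeta$ chosen below. Put
$$T=\lceil K^{1/\alpha'}\rceil,\qquad L=\Big\lceil\frac{64B_0T}{c_0\varepsilon_0}\Big\rceil,\qquad H=2L^2.$$
We write $\Xi$ for any quantity of size $\exp(O(T\log K))$ that is independent of the parameter $h$ introduced in E.2.

The two clouds will consist of small periodic fibers over a common set of base points. A plan of small distortion moves each fiber isometrically, and the digits of the translation vectors encode assignments.

### E.1 A Network with Labels

Join each equation to its $i$-th variable by a path with $T$ edges, called a *wire of index $i$*. The vertices of the resulting graph are the *sites*. Their number $V$ satisfies $KT\le V\le4KT$.

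Assign to each site $v$ a group $G_v$ and a coset $\tilde G_v$ of it:

- At a variable, $G_v=\tilde G_v$ consists of the vectors of $\mathbb Z^3$ whose three coordinates have equal parity.
- Inside a wire of index $i$, $G_v=\tilde G_v$ consists of the vectors of $T^{-1}\mathbb Z^3$ whose $i$-th coordinate is an integer.
- At an equation with $l$ variables, $G_v$ consists of the vectors of $\mathbb Z^3$ whose first $l$ coordinates have even sum. In $\tilde G_v$, this sum has the parity of the right-hand side.

Every $G_v$ contains $2\mathbb Z^3$ and is invariant under sign changes of the coordinates. A *label* at $v$ is an element of $\tilde G_v$. Two consecutive labeled sites on a wire of index $i$ form a *jump* if the $i$-th coordinates of their labels differ. These coordinates are integers, so they then differ by at least $1$.

**Lemma E.1.** *In the unsatisfiable case, any labeling of all but at most $c_0K/(2B_0)$ sites has at least $c_0K/2$ jumps.*

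*Proof.* Give each labeled variable the parity of its label, and the other variables arbitrary values. At least $c_0K$ equations are violated. An unlabeled site lies on the wires of at most $B_0$ equations, so at least $c_0K/2$ violated equations have fully labeled wires. For each of them, there is an index $i$ such that the $i$-th coordinate has different parities at the two ends of its $i$-th wire. That wire contains a jump. ∎

Each site $v$ has a vector $c_v$ of barycentric coordinates, indexed by the equations and variables. It is a unit coordinate vector at these vertices and is interpolated linearly along the wires. For $v\ne w$, let $\kappa_{vw}=\|c_v-c_w\|_\infty\in[1/T,1]$.

**Lemma E.2.** *In polynomial time, one can find rational points $a_v\in[0,1]^{d-3}$ such that consecutive sites are at distance at most $C/T$ and*
$$\sum_{v\ne w}\Big(\frac{\kappa_{vw}}{|a_v-a_w|}\Big)^\theta\le CV^2.\tag{12}$$

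*Proof.* Let $J$ be a power of two in $[V^2,2V^2]$. Place the equations and variables independently and uniformly on $\{0,1/J,\dots,1-1/J\}^{d-3}$, and interpolate linearly along the wires.

Fix $v\ne w$, and condition on all positions except one whose coefficient in $c_v-c_w$ has absolute value $\kappa_{vw}$. This gives
$$\Pr\big(|a_v-a_w|\le s\kappa_{vw}\big)\le(3s)^{d-3}\qquad(s\ge1/J).$$
Since $\theta\le d-4$, the expectation of $\min\{\kappa_{vw}/|a_v-a_w|,J\}^\theta$ is at most $C$. So the sum of these truncated terms is at most $CV^2$ for some placement. As $J^\theta>CV^2$, no term of that placement is truncated.

Each term depends on at most four positions. It therefore suffices to search the four-wise independent sample space given by one polynomial of degree at most three over $\mathbb F_J$ for each coordinate. This space has polynomial size. ∎

In particular, $|a_v-a_w|\ge c/(TV)$ for $v\ne w$.

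### E.2 The Point Clouds

Let $r=V^{-C_1}$ for a large integer constant $C_1$, and let $g=1/\lfloor r^{q-2}V^{-1/p}\rfloor$. Since $q<2$, we can ensure that $g\le1/(100HT)$. Then
$$(g\,r^{q-2})^{j}\asymp V^{j/p}\qquad(0\le j\le L).\tag{13}$$

For each *word* $\mathbf v=(v_1,\dots,v_L)$ of sites, choose a point $a(\mathbf v)$ within distance $r^L$ of $\sum_jr^{j-1}a_{v_j}$. Do this so that different unordered pairs of distinct words have different distances. When the points are chosen one at a time, each must avoid the zeros of at most $\Xi$ nonzero polynomials of degree at most two. A search over a grid with $\Xi$ points per side succeeds. If $\mathbf v,\mathbf w$ first differ at position $j$, then
$$|a(\mathbf v)-a(\mathbf w)|\asymp r^{j-1}|a_{v_j}-a_{w_j}|.\tag{14}$$

Define the fibers
$$E(\mathbf v)=\Big\{\sum_{j=1}^Lg^{j-1}\xi_j:\ \xi_j\in G_{v_j}\cap[0,H)^3\Big\},$$
and define $\tilde E(\mathbf v)$ in the same way with $\tilde G_{v_j}$. By the bound on $g$, a point of a fiber determines its *digits* $\xi_j$. Since $H$ is even, $|E(\mathbf v)|=|\tilde E(\mathbf v)|$.

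Choose a rational diagonal $3\times3$ matrix $D$, with diagonal entries in $[1,2]$, such that for all $\mathbf v$, all $\xi,\xi'\in E(\mathbf v)$ and all $\tilde\xi,\tilde\xi'\in\tilde E(\mathbf v)$,
$$|D(\xi-\xi')|=|D(\tilde\xi-\tilde\xi')|\ \Longrightarrow\ |\xi^{(i)}-\xi'^{(i)}|=|\tilde\xi^{(i)}-\tilde\xi'^{(i)}|\quad(i=1,2,3).\tag{15}$$
Superscripts denote coordinates. Again, this only requires avoiding the zeros of at most $\Xi$ nonzero quadratic polynomials.

Finally, let $h=V^{-C_2L}$ for a large integer constant $C_2$, and put
$$X=\{(a(\mathbf v),hD\xi):\xi\in E(\mathbf v)\},\qquad Y=\{(a(\mathbf v),hD\tilde\xi):\tilde\xi\in\tilde E(\mathbf v)\},$$
where $\mathbf v$ ranges over all words. The probability measures $\mu,\nu$ give each fiber mass $V^{-L}$, spread uniformly. The instance has length at most $\Xi$ and is constructed in time $\Xi$.

Suppose that $z$ matches $\xi$ to $\tilde\xi$ over $\mathbf v$, and $z'$ matches $\xi'$ to $\tilde\xi'$ over $\mathbf w\ne\mathbf v$. The fibers are much smaller than the distances between base points, so
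$$k(z,z')\asymp\frac{h^2|F|}{|a(\mathbf v)-a(\mathbf w)|^{2-q}},\qquad F=|D(\tilde\xi-\tilde\xi')|^2-|D(\xi-\xi')|^2.\tag{16}$$

### E.3 The Satisfiable Case

Take an assignment that violates at most $\zeta K$ equations. At a variable with value $e\in\{0,1\}$, put $b_v=(e,e,e)$. At an equation, let $b_v$ list the values of its variables, padded with zeros. Interpolate linearly along the wires. Then $b_v\in\tilde G_v$ except at the violated equations, and $|b_v-b_w|\le C\kappa_{vw}$.

Over each word containing no violated equation, translate the digits by $\xi_j\mapsto\xi_j+b_{v_j}$. Discard the points for which some digit leaves $[0,H)^3$. This defines a partial plan $\gamma$ with
$$1-|\gamma|\le L\Big(\frac{\zeta K}V+\frac6H\Big)\le\frac{\zeta L}T+\frac3L\le\varepsilon_0.$$
The last inequality holds for a small constant $\zeta$, because $L/T$ is bounded independently of $\zeta$.

Pairs within one fiber have zero distortion. Consider two words that first differ at position $j$, where they have sites $v$ and $w$. Their translation vectors differ by at most $Cg^{j-1}\kappa_{vw}$, so $|F|\le CHg^{j-1}\kappa_{vw}$. By (13), (14), (16) and $\kappa_{vw}\le\kappa_{vw}^{2-q}$,
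$$k\le Ch^2H\,V^{(j-1)/p}\Big(\frac{\kappa_{vw}}{|a_v-a_w|}\Big)^{2-q}.$$
For given $j,v,w$, these pairs have mass at most $V^{-j-1}$. Sum over $j,v,w$, and use (12) together with $\|\cdot\|_{\ell^\beta}\le\|\cdot\|_{\ell^\theta}$. We obtain
$$\operatorname{dis}_p(\gamma)\le\delta,\qquad\text{for some }\ \delta\asymp h^2H\,(L/V^2)^{1/p}\,V^{2(2-q)/\theta}.\tag{17}$$
For $p=\infty$, take maxima in place of sums. The number $\delta$ does not depend on the assignment. We choose it rational, with $\delta^p$ rational if $p<\infty$.

### E.4 The Unsatisfiable Case

Suppose, for a contradiction, that $|\gamma|\ge\varepsilon_0$ and $\operatorname{dis}_p(\gamma)\le\delta/\varepsilon_0$.

**Step 1. The plan moves each fiber isometrically.** Delete the entries smaller than $\varepsilon_0/(4N)$. Any two remaining entries satisfy $k\le\Xi h^2$.

If their base distances in $X$ and $Y$ were different, we would have $k\ge1/\Xi$, which is impossible for large $C_2$. Now suppose some entry matched a point over $\mathbf v$ to a point over $\mathbf v'\ne\mathbf v$. Since the base distances are distinct, every entry would then have its $X$-point over $\mathbf v$ or $\mathbf v'$. This would give $|\gamma|\le2V^{-L}$, which is false. So every entry matches two points over the same word.

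For two entries over one word, unequal distances would give $k\ge h^q/\Xi$. As $q<2$, this is also impossible for large $C_2$. By (15), the matching is an isometry in each coordinate. Thus, over $\mathbf v$, it has the form
$$\tilde\xi=s(\mathbf v)\xi+b(\mathbf v),$$
where $s(\mathbf v)$ is a diagonal matrix of signs. Evaluating at one matched pair gives
$$b(\mathbf v)=\sum_jg^{j-1}b_j(\mathbf v),\qquad b_j(\mathbf v)=\tilde\xi_j-s(\mathbf v)\xi_j\in\tilde G_{v_j}\cap[-2H,2H]^3.$$
In particular, $b_j(\mathbf v)$ is a label at $v_j$.

Delete also the fibers that carry mass less than $(\varepsilon_0/4)V^{-L}$, and call the remaining words *occupied*. We keep the name $\gamma$ for the remaining plan, which has mass at least $\varepsilon_0/2$.

**Step 2. A jump forces distortion.** Say that occupied words $\mathbf v,\mathbf w$ *jump at level $j$* if they first differ at position $j$, and the sites $v_j,w_j$ with labels $b_j(\mathbf v),b_j(\mathbf w)$ form a jump. Let $i$ be the index of their wire, and let $\Delta=b(\mathbf v)^{(i)}-b(\mathbf w)^{(i)}$.

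We have $|\Delta|\ge g^{j-1}/2$. Indeed, let $l\le j$ be the first position at which the $i$-th coordinates of the digits differ. That difference is at least $1/T$, and at least $1$ if $l=j$. The later digits contribute at most $8Hg^l\le g^{l-1}/(2T)$.

Let $\xi,\xi'$ be independent and uniform on $E(\mathbf v),E(\mathbf w)$, and define $F$ by (16) using the two isometries. Since the groups contain $2\mathbb Z^3$, we can write $\xi^{(i)}=2U+\xi^\circ$. Here $U$ is uniform on $\{0,\dots,H/2-1\}$ and independent of $\xi^\circ$ and the other coordinates. The same decomposition holds for $\xi'$.

With all other variables fixed, $F$ is affine in $U$ with slope
$$4D_{ii}^2\big(s\Delta+(1-ss')\xi'^{(i)}\big),$$
where $s,s'$ are the $i$-th signs of $s(\mathbf v),s(\mathbf w)$. The bracket has absolute value at least $g^{j-1}/2$ always if $s=s'$, and with probability at least $1-2/H$ otherwise. Therefore, for any $c_1>0$,
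$$\Pr\big(|F|\le c_1Hg^{j-1}\big)\le C(c_1+1/H).$$

Over an occupied word, the normalized $X$-marginal of $\gamma$ has density at most $4/\varepsilon_0$ with respect to the uniform measure. Take $c_1$ to be a small constant. Then $|F|>c_1Hg^{j-1}$ on at least half of the $\gamma\otimes\gamma$ mass over $(\mathbf v,\mathbf w)$. Since $|a_{v_j}-a_{w_j}|\le C/T$, equations (13), (14) and (16) show that on this half,
$$k\ge c\,h^2H\,V^{(j-1)/p}\,T^{2-q}.\tag{18}$$

**Step 3. Many jumps survive.** A *cell of depth $j$* is the set of words with a given prefix of length $j$. It has $\mu$-mass $V^{-j}$ and, if $j<L$, it has $V$ children. Call a cell

- *light* if its $\gamma$-mass is less than $\varepsilon_0/4$ times its $\mu$-mass;
- *intact* if neither it nor any of its ancestors is light;
- *active* if it is intact, has depth less than $L$, and has at most $c_0K/(2B_0)$ light children.

The maximal light cells are disjoint, so they carry $\gamma$-mass at most $\varepsilon_0/4$. At each depth, the intact cells therefore have $\mu$-mass at least $\varepsilon_0/4$.

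The light children of intact cells are maximal light cells, so their total $\mu$-mass over all depths is at most $1$. It follows that the intact cells of depth less than $L$ that are not active have total $\mu$-mass at most
$$\frac{2B_0V}{c_0K}\le\frac{8B_0T}{c_0}\le\frac{\varepsilon_0L}8.$$
If $n_j$ is the number of active cells of depth $j-1$, we conclude that
$$\sum_{j=1}^Ln_jV^{-(j-1)}\ge\frac{\varepsilon_0L}8.\tag{19}$$

Fix an active cell of depth $j-1$. From each child that is not light, independently draw a word with probability proportional to its $\gamma$-mass. The digits $b_j$ of these words label all but at most $c_0K/(2B_0)$ sites. By Lemma E.1, every outcome has at least $c_0K/2$ jumps.

Each of these children has $\gamma$-mass at least $(\varepsilon_0/4)V^{-j}$. Taking expectations, the pairs of words in the cell that jump at level $j$ have $\gamma\otimes\gamma$ mass at least $cKV^{-2j}$. Different active cells give disjoint sets of pairs. For $p<\infty$, (18) and (19) give
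$$\operatorname{dis}_p(\gamma)^p\ge c\,(h^2HT^{2-q})^p\,K\sum_{j=1}^Ln_jV^{-2j}V^{j-1}\ge c\,(h^2HT^{2-q})^p\,\frac{KL}{V^2}.$$
For $p=\infty$, a single active cell gives $\operatorname{dis}_\infty(\gamma)\ge ch^2HT^{2-q}$. In both cases, comparison with (17) yields
$$\frac{\operatorname{dis}_p(\gamma)}\delta\ge c\Big(\frac{K^{1/\beta}\,T}{(KT)^{2/\theta}}\Big)^{2-q}.$$
The exponent of $K$ inside the parentheses is
$$\frac{1-2/\theta}{\alpha'}-\Big(\frac2\theta-\frac1\beta\Big),$$
which is positive because $\alpha'<\alpha_*$. For large $K$, this contradicts $\operatorname{dis}_p(\gamma)\le\delta/\varepsilon_0$.

### E.5 Conclusion

The satisfiable and unsatisfiable cases give cases 1 and 2 of the theorem. An algorithm as in the statement would decide a 3SAT formula with $s$ clauses in time
$$\exp\big(O((T\log K)^\alpha)\big)=\exp\big(s^{\alpha/\alpha'+o(1)}\big),$$
including the time of the construction. This contradicts ETH.

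Finally, let $p<\infty$ and $\lambda=\delta^p/\varepsilon_0$; we may assume that $\varepsilon_0$ is rational. In case 1,
$$PGW_\lambda\le\delta^p+4\varepsilon_0\lambda=5\varepsilon_0\lambda.$$
In case 2, a plan of mass at least $\varepsilon_0$ has $\operatorname{dis}_p^p>\delta^p/\varepsilon_0^p\ge\lambda$, and every other plan pays a penalty of at least $2\lambda(1-\varepsilon_0^2)\ge\lambda$. Hence $PGW_\lambda\ge\lambda$. ∎
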